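# Randomized Linkage-Based Clustering Approximates k-Means and k-Median Within a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linkage-based algorithm merges clusters two at a time and judges each pair by its own points alone. We show that if every point carries an independent random seed, then such an algorithm can approximate k-means, and likewise k-median, within a constant factor. For every choice of seeds, our algorithm is hierarchical, local and outer-consistent, and runs in polynomial time. For every finite metric space and each k, the expected cost of its k-clustering is at most an absolute constant times the optimum. No assumption is made on dimension or separation.

## 1 Introduction

A user who selects a clustering algorithm by its properties may also care about the cost of the resulting clusters. It is natural to ask how much of the second must be given up for the first.

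Ackerman, Ben-David and Loker [1, 2] describe linkage-based algorithms through three main properties: hierarchy, locality and outer-consistency. In their taxonomy, the exact k-means and k-median optima have the last two of these. However, exact optimization is NP-hard (see [5] for k-means), and the usual substitutes lose the properties. Common versions of Lloyd's method are neither local nor outer-consistent [3], and bisecting k-means is not linkage-based [4].

The classical linkage algorithms keep the properties but give up the cost. Even Ward's method, which is designed for k-means, has approximation ratio $\Omega((3/2)^D)$ in dimension $D$, although it does well on well-separated data and on the line [11]. Hierarchies that are within a constant factor at every level are known for k-center [7, 9], k-median [12, 14] and k-means [10]. For the last two objectives, the constructions start from solutions computed on the whole data set, and do not come with a linkage function.

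We show that a linkage function is enough, provided that it may use random seeds attached to the points. Our algorithm, *lottery linkage*, has all three properties for every choice of seeds (Theorem 1). On every metric, and for each k, it is a constant-factor approximation in expectation (Theorem 2). There is one version for k-means and one for k-median. To our knowledge, no polynomial-time constant-factor approximation for either objective was known to be local and outer-consistent, even without the requirement of hierarchy.

The seeds are a real departure from [1], where a linkage function sees only distances, and we make no claim about unseeded rules. The guarantee holds for each k separately. The constant is large, and we do not optimize it.

Several ingredients are borrowed. Merging within a growing radius is used in the doubling algorithm [7]. Valuing a group of points by size times radius goes back to Mettu and Plaxton [13]. Our random choice of a center is weighted reservoir sampling [6]. Bounding a bottom-up procedure through its surplus of centers resembles the analysis of reverse greedy [8], which loses a logarithmic factor. The work here lies in removing such a factor while looking at only two clusters at a time.

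## 2 Notation

A *data set* is a finite set $X\subset\mathbb N$, and $n=|X|$. A *distance function* $d$ on $X$ is symmetric, with $d(x,x)=0$ and $d(x,y)>0$ for $x\ne y$. A *clustering function* returns a partition $F(X,d,k)$ of $X$ into $k$ nonempty clusters, for $1\le k\le n$. We write $u_+=\max(u,0)$.

Fix $z=1$ (k-median) or $z=2$ (k-means). The cost of a clustering $C$ is
$$\mathrm{cost}_z(C)=\sum_{A\in C}\ \min_{c\in A}\ \sum_{x\in A}d(x,c)^z .$$
When $d$ is a metric, $\mathrm{OPT}_z(X,d,k)$ is the infimum of $\sum_{x\in X}d(x,Z)^z$ over all sets $Z$ of at most $k$ points in any metric space containing $X$. Our bound therefore also applies to Euclidean k-means with centroids as centers.

## 3 Defining lottery linkage

Each point $x$ receives a *seed* $(U_{x,j})_{j\in\mathbb Z}$, where all the $U_{x,j}$ are independent and uniform on $[0,1]$. A point keeps its seed when the data set or the distances change.

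**Definition 1 (seeded linkage-based).** *A clustering function is* seeded linkage-based *if it can be computed by starting from singletons and repeatedly merging the pair $A,B$ that minimizes a positive real number $\hat d(A,B)$, where $\hat d(A,B)$ depends only on the points of $A$ and $B$, their seeds, and the distances within $A\cup B$.*

Let $J$ be a sufficiently large absolute integer constant, and put
$$g=1+1/J,\qquad G=J^2,\qquad s_j=g^j,\qquad r_j=s_j^{2/z},\qquad \kappa=14J\,2^{-J}.$$
Constants hidden in $O(\cdot)$ do not depend on $J$.

Every cluster carries a *center* (one of its points), an integer *level*, and a number called its *record*. A cluster of size $m$ and level $h$ has *due time* $m s_h^2$. Initially all clusters are singletons with record 0 and a common level $j_0$, where $r_{j_0}$ is below the smallest distance.

**Definition 2 (lottery linkage).** *Repeat the following* turn *until $k$ clusters remain. Let $A$ be the cluster with the least due time. Let $w$ be its size and $j$ its level. The* time *of the turn is $t=ws_j^2$. A* neighbor *of $A$ is another cluster of level at most $j+1$ whose center is within distance $r_j$ of the center of $A$.*

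- **Pass.** *If $A$ has no neighbor, it gets level $j+1$ and record 0.*

- **Absorption.** *If some neighbor has level at most $j-G$, choose such a neighbor $B$, of size $m$ and level $h$. Merge $A$ and $B$. The union keeps the center, level and record of $B$. Then, with probability*
$$q=\frac{w}{w+m}\cdot\frac{14s_j-s_h}{s_{h+1}-s_h},$$
*the union* skips*: it gets level $h+1$ and record 0.*

- **Contest.** *Otherwise, give each neighbor a* score*. For a neighbor of level $j+1$, this is the larger of its record and half its size. For any other neighbor, it is half its size. Choose the neighbor $B$ of highest score, of size $m$ and level $h$, and merge $A$ and $B$. With probability $w/(w+m)$, $A$* wins*: the union gets the center of $A$, level $j+1$ and record $w+m$. Otherwise it keeps the center, level and record of $B$.*

*All ties, and the choice of $B$ in an absorption, are resolved in favor of the smallest center. The random decision is made with $U_{x,j}$, where $x$ is the center of $A$.*

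We call $B$ the *host*, and we say that $x$ *takes* the turn. The letters $w,j,t,m,h,q$ always refer to the turn under discussion, except where $j$ is explicitly fixed.

Each rule has its own purpose. A contest preserves the expected size attached to each center. The record usually puts a new winner ahead of its rivals, so that a compact group of small clusters is not divided among many hosts. Absorption prevents an outlier from repeatedly becoming the center of a large, tight cluster.

**Lemma 1.**

(a) *The pairs (time, center taking the turn) increase strictly in lexicographic order. At a turn, every cluster of level at most $j$ has size at least $w$, and every neighbor has size at least $w/g^2\ge w/2$. A score never exceeds the size of its cluster.*

(b) *In an absorption, $q\le\kappa$, $\ q(w+m)\ge 2Gw$, and $q(w+m)s_h^2\le\kappa t$.*

(c) *The output does not depend on $j_0$. The running time is polynomial in $n$ and in the logarithm of the ratio of the largest to the smallest distance.*

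*Proof.* (a) All due times are at least $t$, and the cluster produced by the turn has due time greater than $t$. A record is at most the size of its cluster.

(b) We have $q(w+m)=wJ(14s_j/s_h-1)$ and $s_j/s_h\ge g^G\ge2^J\ge J$. This gives the last two inequalities. The first follows from $w/m\le s_h^2/s_j^2$.

(c) A run that starts lower makes only passes until all singletons reach level $j_0$. Let $r_{j_1}$ be at least the diameter. A cluster of maximum level, if this level is at least $j_1$, has a neighbor. Beyond $j_1$, the maximum level therefore rises only through merges, and it never exceeds $j_1+n$. A point takes at most one turn at each level, and a turn needs $O(n)$ operations. ∎

## 4 Properties

We recall three properties from [1].

**Definition 3.** *A clustering function $F$ is*

- hierarchical *if $F(X,d,k')$ refines $F(X,d,k)$ whenever $k\le k'$;*
- local *if $F(Y,d|_Y,|C|)=C$ whenever $C$ is a nonempty set of clusters of $F(X,d,k)$ with union $Y$;*
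- outer-consistent *if $F(X,d,k)$ is unchanged when distances between its clusters are increased and distances within them are kept.*

**Theorem 1.** *For every choice of seeds, and on all distance functions, lottery linkage is seeded linkage-based, hierarchical, local and outer-consistent.*

*Proof.* Hierarchy is immediate. The other claims rest on one observation: a turn is unchanged if neighbors other than the host are removed.

Increasing distances between output clusters can only remove neighbors. None of the removed neighbors was a host, since each merge took place inside an output cluster. By induction the run is unchanged, which gives outer-consistency.

Next let $Y$ be a union of clusters present at some moment of the run on $X$. By the same induction, the run on $Y$ begins with exactly those turns before that moment that were taken by points of $Y$, in the same order and with the same results. This gives locality.

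It remains to define $\hat d$. Give each merge the *stamp*
$$(t,\ \text{center taking the turn},\ e,\ \text{center of the host}),$$
where $e=-\infty$ for an absorption and $e$ is minus the host's score for a contest. Order stamps lexicographically. There are countably many possible stamps, so we can fix an order-preserving embedding of them into the positive reals. Let $\hat d(A,B)$ be the image of the stamp of the last merge when the algorithm is run on $A\cup B$ with $k=1$.

Consider the run on $X$ just before a turn in which $A$ merges with the host $B$. For any two current clusters, the run on their union reaches these two clusters in their current states. By Lemma 1(a), the first two entries of its last stamp are lexicographically at least those of the present turn. They are equal exactly for the pairs consisting of $A$ and one of its neighbors. Among these pairs, the last two entries select $B$. Thus $\{A,B\}$ is the unique minimizer of $\hat d$. ∎

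## 5 Approximating k-means and k-median

We now state the main result.

**Theorem 2.** *There is an absolute constant $C$ such that, for $z\in\{1,2\}$, every finite metric space $(X,d)$ and every $1\le k\le n$, lottery linkage with parameter $z$ satisfies*
$$\mathbb E\,\mathrm{cost}_z\big(F(X,d,k)\big)\le C\cdot \mathrm{OPT}_z(X,d,k).$$

Assume $k<n$. Fix a set $Z$ of at most $k$ reference points, and put $\delta_x=d(x,Z)$ and $\Lambda=\sum_x\delta_x^z$. Partition $X$ into at most $k$ *cells* by assigning each point to a nearest reference point.

Let $M$ be the sum of the times of all merges, and let $t^*$ be the time of the last one. Let $n_O(\tau)$ be the number of centers in the cell $O$ after all turns of time at most $\tau$. The number of merges later than $\tau$ is $\sum_O n_O(\tau)-k$. Hence
$$M\le W:=\sum_O\int_0^{t^*}(n_O(\tau)-1)_+\,d\tau. \tag{1}$$
We bound the cost by $M$, and then $W$ by $\Lambda$.

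By Lemma 1(c) the run has bounded length, so optional stopping always applies. Each $U_{x,j}$ is used at most once. The type and the host of a turn are determined before its random decision, and all expected changes below are conditional on the past.

### 5.1 Merge times pay for the cost

**Lemma 2.** $\mathbb E\,\mathrm{cost}_z(F(X,d,k))\le O(J^2)\,\mathbb E M$.

*Proof.* Let $S$ be the sum of the $z$-th powers of the distances from the points to their current centers. In a merge, the center of one of the two clusters is replaced by a point at distance at most $r_j$. The expected number of affected points is at most $w$ in $A$ and at most $w$ in $B$. For $z=1$, the expected increase of $S$ is thus at most $2wr_j=2t$, and we are done.

Let $z=2$, so that $r_j=s_j$. For a cluster $A$ of level $l$, let $\ell_A$ be the mean distance to its center, and put $y_A=(\ell_A-3Js_l)_+$. Let $P=\sum_A|A|\,y_A^2$. Initially $S=P=0$, and a pass increases neither. In a merge,
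$$\mathbb E\,\Delta S\le 2ws_j(\ell_A+\ell_B)+2t\le 2ws_j(y_A+y_B)+O(Jt).$$

Put $\pi=w/(w+m)\le2/3$ and $\bar y=\pi y_A+(1-\pi)y_B$. Let $f$ be the fraction of $A\cup B$ whose center is replaced, let $l'$ be the level of the union, and put
$$Y=\pi\ell_A+(1-\pi)\ell_B+fs_j-3Js_{l'} .$$
Then $y_{A\cup B}\le Y_+$. In both kinds of merge, $\mathbb Ef\le2\pi$ and $\mathbb Es_{l'}\ge\pi s_{j+1}+(1-\pi)s_h$. Therefore $\mathbb EY\le\bar y-\pi s_j$.

In a contest, $Y$ takes two values that differ by $O(Js_j)$, one of them with probability $\pi$. In an absorption, $\operatorname{Var}Y\le9qs_h^2$. In either case $(w+m)\operatorname{Var}Y=O(J^2t)$. The derivative of $u\mapsto u_+^2$ is 2-Lipschitz, so
$$\mathbb E\,Y_+^2\le(\mathbb EY)_+^2+\operatorname{Var}Y\le(\bar y-\pi s_j)^2+\operatorname{Var}Y.$$
It follows that
$$\mathbb E\,\Delta P\le-\tfrac13w(y_A-y_B)^2-2ws_j\bar y+O(J^2t).$$
Since $y_A+y_B\le2\bar y+|y_A-y_B|$, we obtain
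$$\mathbb E\,\Delta(S+2P)\le 2ws_j|y_A-y_B|-\tfrac23w(y_A-y_B)^2+O(J^2t)\le O(J^2t).$$
Summing over the merges proves the lemma. ∎

### 5.2 Far centers and crowded turns

We speak of the size, level and record of a center, meaning those of its cluster. A *stay* is a maximal period during which a point is a center of a given level. A stay that is not initial begins with a pass, a win or a skip. It ends when the point takes a turn, skips, or loses a contest as host, or when the algorithm stops.

**Lemma 3.**

(a) *Start at the beginning of a stay of $x$, and stop just before the next turn of $x$. Over this period, the process that equals the size of $x$ while the stay lasts, and 0 afterwards, is a supermartingale.*

(b) *Let $a(x)=m\,2^{-l/G}$ when $x$ is a center of size $m$ and level $l$, and let $a(x)=0$ otherwise. Then $a(x)$ is a supermartingale throughout the run.*

*Proof.* When $x$ is the host, its size becomes $m+w$ if its stay continues. This has probability at most $m/(m+w)$, which proves (a).

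For (b), passes and contests preserve expected sizes, and levels only rise. In an absorption, the value of the center of $A$ drops to 0. The expected value of the host becomes
$$2^{-h/G}(m+w)\big(1-q(1-2^{-1/G})\big)\le2^{-h/G}m,$$
by Lemma 1(b) and $1-2^{-1/G}\ge1/(2G)$. ∎

A center $x$ of level $l$ is *far* if $\delta_x>r_{l-J-2}/2$. By Lemma 1(c) we may take $j_0$ so low that initially every $x$ with $\delta_x>0$ is far. For a cell $O$, put
$$Q(O,j)=\{x\in O:\ \delta_x\le r_{j-J-1}/2\}.$$
This set has diameter at most $r_{j-J-1}$. A turn of level $j$ is *crowded* if it is taken by a point of some $Q(O,j)$ while another center in $Q(O,j)$ has level at most $j$. Let $D$ be the total time of the crowded turns.

**Lemma 4.** *The times of the turns taken by far centers, together with the due times of the far centers at the end of the run, have expected sum at most $144J\Lambda$.*

*Proof.* Put $b_x=12\delta_x^{z/2}$ and $\varphi_x(s)=(b_x-s)_+^2$. Let $\Phi$ be the sum of $m\varphi_x(s_l)$ over all centers $x$, where $m$ and $l$ are the size and level of $x$. Initially $\Phi\le144\Lambda$. We claim that in a turn taken by $x$,
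$$\mathbb E\,\Delta\Phi\le-w\big(\varphi_x(s_j)-\varphi_x(s_{j+1})\big). \tag{2}$$
For passes and contests this is an equality. In an absorption whose host has center $y$, the expected contribution of the union is
$$(w+m)\varphi_y(s_h)+w(14s_j-s_h)\frac{\varphi_y(s_{h+1})-\varphi_y(s_h)}{s_{h+1}-s_h}\ \le\ m\varphi_y(s_h)+w\varphi_y(14s_j),$$
by convexity. The triangle inequality and the subadditivity of $u^{z/2}$ give $b_y\le b_x+12s_j$. Hence $\varphi_y(14s_j)\le\varphi_x(s_{j+1})$, and (2) follows.

Since $g^{J+2}\le3$, a far center $x$ of level $l$ has $b_x\ge2s_l$. A turn by a far center therefore lowers $\Phi$ by at least $t/J$ in expectation. At the end, a far center contributes at least its due time to $\Phi$. ∎

**Lemma 5.** $\mathbb EW\le(\tfrac23+3\kappa)\,\mathbb EM+2\,\mathbb ED+144J\Lambda$.

*Proof.* Call a stay *counted* if its center is far, or if it began with a skip or a crowded turn.

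At any moment, a cell has at most one uncounted stay. Suppose that $x$ and $y$ both have one. Name them so that $x$ has the higher level or, if the levels are equal, arrived there no later. The stay of $x$ is not initial, since otherwise $\delta_x=\delta_y=0$ and so $x=y$. It thus began with a turn of some level $j$, at which $y$ had level at most $j$. As neither point is now far, both lie in $Q(O,j)$. That turn was crowded, a contradiction.

So $W$ is at most the sum of the ending times of the counted stays. We bound this sum according to how the stays end.

- A host loses a contest with probability at most $2/3$, and skips with probability at most $\kappa$. All endings of these two kinds contribute at most $(\frac23+\kappa)\mathbb EM$.
- Any other ending time is at most the due time at the end of the stay. For far centers, these contribute at most $144J\Lambda$ by Lemma 4.
- For the remaining counted stays, Lemma 3(a) lets us use the due time at the beginning instead. Its expectation is at most $g^2\kappa t$ for each absorption, and at most $g^2t$ for each crowded turn.

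Since $g^2\le 2$, the lemma follows. ∎

It remains to show that $D$ is a small fraction of $W$.

### 5.3 Records keep winners apart

A contest is *narrow* if $w+m$ is less than $g$ times the score of the host. We classify a turn by how the current stay of its center began.

- The turn is *regular* if the stay began with a win in a contest that was not narrow, and $w\le e^J\rho$, where $\rho$ is the current record.
- It is *irregular* if the stay began with a win or a skip, and the turn is not regular.

**Lemma 6.** *The irregular turns have expected total time $O(1/J)\,\mathbb EM$.*

*Proof.* By Lemmas 1(b) and 3(a), stays begun by a skip contribute at most $g^2\kappa\,\mathbb EM$.

In a narrow contest of level $j$, the score of the host must be its record $\rho$. The stay of the host therefore began with a win of level $j$, at size $\rho$. The sizes $w$ in all the narrow contests it hosts during this stay add up to less than $(g-1)\rho$, so their times add up to less than $\rho s_j^2/J$.

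In any contest, $(w+m)s_j^2$ multiplied by the probability of a win equals $t$. Hence narrow contests have expected total time at most $\mathbb EM/J$. By the same identity and Lemma 3(a), stays begun by a narrow win contribute at most $g^2\,\mathbb EM/J$.

Finally, give a stay begun by a win the potential $s_l^2\,m\ln(m/\rho)$, where $l$, $m$ and $\rho$ are its level, size and record. This potential starts at 0 and is never negative; it is removed when the stay ends. When the cluster is a host, the stay continues with probability at most $m/(m+w)$. The expected increase is then at most
$$s_l^2\,m\ln(1+w/m)\le ws_l^2\le g^2t.$$
A turn with $w>e^J\rho$ removes a potential of at least $J$ times its time. Such turns therefore contribute at most $g^2\,\mathbb EM/J$. ∎

A regular turn of level $i$ taken by $x$ is *central* if $\delta_x\le r_{i-1}/2$. It is *dense* if it is central and, just before it, the cell of $x$ contains at least $J^5$ centers.

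**Lemma 7.** *For every cell $O$ and every $T>0$, the points of $O$ take at most $4J^4$ central turns with times in $[T,2T)$. Consequently, the dense turns have total time $O(1/J)\,W$.*

*Proof.* Consider such a turn, of level $i$ and time $t$. It was preceded by a win of level $i-1$ at some time $t'$. That win multiplied the size by at least $1+g^{-2}$, so $t\ge(g^2+1)t'>2t'$. Thus $t'<T$.

Take two of these turns, by $x$ at level $i$ and by $y$ at level $i'\le i$. Both stays began before time $T$ and last at least until $T$, so $x\ne y$. At the win of $x$, the point $y$ was a center of level at most $i'$ within distance $r_{i-1}$, and hence a neighbor. That turn was not an absorption, so $i'\ge i-G$. At most $G+1$ levels therefore occur.

Suppose that $i'=i$ and that $y$ won first. At the win of $x$, the score of $y$ was at least its record $\rho_y$. The contest was not narrow, so the record of $x$ satisfies $\rho_x\ge g\rho_y$. By regularity, all these records lie between $e^{-J}T/s_i^2$ and $2T/s_i^2$. Each level thus has at most $1+(J+\ln2)/\ln g\le3J^2$ of the turns. This proves the first claim.

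The dense turns of $O$ in $[T,2T)$ have total time at most $8J^4T$. If there is one, then the interval $[T/2,T)$ contributes at least $(J^5-1)T/2$ to the term of $O$ in $W$. Sum over the cells and over all $T$ that are integer powers of 2. ∎

### 5.4 Crowded turns are rare

**Lemma 8.** $\mathbb ED\le O(1/J)\,\mathbb EW$.

*Proof.* Fix a cell $O$ and a level $j$, and put $i=j-J$ and $Q=Q(O,j)$. We bound the crowded turns of level $j$ in $O$. We may assume $|Q|\ge2$. Since $Q$ has diameter at most $r_{i-1}$, this implies $i-1>j_0$.

Consider a turn of level $l\in[i,j]$ taken by a point of $Q$. A *companion* is another center in $Q$ of level at most $l$. Call the turn *leading* if it has a companion. Companions are neighbors, so a leading turn is a merge. The turns to be bounded are the leading turns of level $j$.

A leading turn of level $i$ is regular or irregular. Indeed, its stay is not initial, and its companion would have been a neighbor at any earlier turn of level $i-1$, which rules out a pass.

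*Mark* a point of $Q$ when it is about to take a leading turn of level $i$ that is irregular or dense. The *value* of this event is the time of the turn. Also mark a point of $Q$ when it skips from a level $h\in[i,j)$, with value $(w+m)s_h^2$. Marks are permanent. Let $R$ be the total value of these events.

At each such event, $a(x)$ is at most $2^{-i/G}s_i^{-2}$ times the value. Put $\lambda=2^{j/G}s_j^2$, and note that
$$\lambda\,2^{-i/G}s_i^{-2}=2^{J/G}g^{2J}\le2e^2. \tag{3}$$
We split the leading turns of level $j$ into three kinds.

*The turn is taken by a marked point $x$.* Its time is $\lambda a(x)$, and $x$ takes at most one turn of level $j$. By Lemma 3(b) and (3), these turns have expected total time at most $2e^2\,\mathbb ER$.

*The point is unmarked, and all its companions are marked.* Afterwards every center of $Q$ of level at most $j$ is marked, so this happens at most once. A companion $y$ has size at least $w$, so $t\le\lambda a(y)$. Apply optional stopping to $a(y)$ for each marked $y$. The expected contribution is again at most $2e^2\,\mathbb ER$.

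*The point and one of its companions are both unmarked.* The larger of their two levels has risen from $i$ to $j$ in $J$ steps. None of the steps was a skip. Each was therefore a turn taken by one of the two points with the other as a companion. The first was a leading turn of level $i$ that was regular and not dense.

So consider any leading turn of level $i$ that is regular and not dense. Let $u$ take it, at time $t_0$. The turn is central, so it has fewer than $J^5$ companions. Fix one of them, $v$, and put
$$\psi=\frac{a(u)\,a(v)}{a(u)+a(v)},$$
with $\psi=0$ once either point ceases to be a center. This expression is concave and increasing in each argument. A turn either changes at most one argument, or merges $u$ with $v$ and makes $\psi$ zero. By Lemma 3(b), $\psi$ is a supermartingale.

Now suppose that one of the two points, say $u$, takes a turn of level $l\in[i,j]$ with the other as a companion. We claim that the expected new value of $\psi$ is at most $\frac67\psi$. If the turn is an absorption, or if the host is the cluster of $v$, the new value is 0.

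Otherwise the turn is a contest, and the level of $v$ lies in $(l-G,l]$. Let $m_v\ge w$ be the size of $v$. Then $b=2^{l/G}a(v)$ is at most $2m_v$. The host has size $m\ge m_v/2$, because its score is at least that of $v$. The expected new value of $2^{l/G}\psi$ is at most
$$\frac{w}{w+m}\cdot\frac{(w+m)\,b}{w+m+b}=\frac{w+b}{w+b+m}\cdot\frac{wb}{w+b}\le\frac67\cdot2^{l/G}\psi,$$
since $w+b\le3m_v\le6m$. This proves the claim.

Thus $(7/6)^N\psi$ is a supermartingale, where $N$ counts the turns covered by the claim. It starts, just before the turn at time $t_0$, with a value of at most $a(u)=2^{-i/G}s_i^{-2}t_0$.

The pair gives rise to at most one turn of the third kind. Just before that turn, $N\ge J$. Moreover, the point taking it has the smaller value of $a$, so its time is at most $2\lambda\psi$. By optional stopping and (3), the pair contributes at most $4e^2(6/7)^Jt_0$ in expectation.

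We now sum over all $O$ and $j$. A turn plays the role of a level-$i$ turn for only one pair $(O,j)$, and a skip is used for at most $J$ pairs. By Lemmas 1(b), 6 and 7,
$$\sum_{O,j}\mathbb ER\le O(1/J)\,\mathbb EM+O(1/J)\,\mathbb EW+J\kappa\,\mathbb EM.$$
Turns of the third kind contribute at most $4e^2J^5(6/7)^J\,\mathbb EM$, because leading turns are merges. Both $J\kappa$ and $J^5(6/7)^J$ are $O(1/J)$, and $M\le W$. ∎

*Proof of Theorem 2.* By (1) and Lemmas 5 and 8,
$$\mathbb EW\le\big(\tfrac23+O(1/J)\big)\mathbb EW+144J\Lambda.$$
Fix $J$ large enough that the coefficient of $\mathbb EW$ on the right is at most $3/4$. Since $\mathbb EW$ is finite, we get $\mathbb EM\le\mathbb EW\le576J\Lambda$. By Lemma 2, the expected cost is $O(J^3)\Lambda$. Taking the infimum over $Z$ completes the proof. ∎

## 6 Taxonomy of clustering

We close by adding running time and cost to part of the table in [1]. Single, average and complete linkage have no constant ratio. To see this, place $N$ points very near 0, another $N$ very near 1, and one point at 3. For $k=2$, all three algorithms merge the two large groups at cost $\Omega(N)$, while the optimum is $O(1)$.

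| Clustering algorithm | Outer-consistent | Local | Hierarchical | Polynomial time | Constant factor for k-means |
|---|---|---|---|---|---|
| Single, average, complete linkage | ✓ | ✓ | ✓ | ✓ | ✗ |
| Exact k-means | ✓ | ✓ | ✗ | NP-hard | ✓ |
| Lottery linkage ($z=2$, seeded) | ✓ | ✓ | ✓ | ✓ | ✓ (in expectation) |

Thus a user who accepts random seeds can have all three properties in polynomial time, while losing only a constant factor in expected k-means or k-median cost.
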